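# On the Inherent Privacy of Diffusion Ensembles: An Optimal, Dimension-Free Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples from a diffusion model are random, and it is natural to hope that this randomness protects the training data. For one discrete diffusion model (DDM) fitted to $s$ records, Wei et al. (2024) found only weak protection: $m$ samples give a privacy parameter $\delta$ of order $m/s$. We show that sampling randomness yields full, worst-case differential privacy once $J$ non-private models, trained on disjoint shards, are pooled by a clipped average of their log-probabilities. The cost is set by how much the models disagree. If their stepwise squared Hellinger distances add up to $K$ per sample, then
$$J=O\Big(\big(\sqrt{mK\log(1/\delta)}+\log^2(1/\delta)\big)/\epsilon\Big)$$
models suffice to release $m$ samples. The bound has no other dependence on the dimension, the alphabet, the number of steps or the network size. Privacy needs no assumption on the data or on training. No noise is added to the samples, and the evidence lower bound of the pooled model is at least the average of those of its members. We prove that the leading term is optimal up to a constant among all private ways of aggregating the models. The upper bound also covers continuous diffusion and autoregressive models.

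## 1 Introduction

Holders of medical and financial records would like to publish synthetic data in place of the real data. Diffusion models are strong generators for both categorical and continuous records (Ho et al., 2020; Austin et al., 2021), but they can reproduce their training examples (Carlini et al., 2023). The usual remedy is to make training differentially private (DP) by perturbing gradients (Abadi et al., 2016). Yet a diffusion sampler already injects noise at every step. Can that noise provide the privacy?

Wei et al. (2024) began the mathematical study of this question for DDMs. They assume that the network closely fits the denoiser of the empirical distribution. They then prove a per-instance bound with $\delta=O(m/s)$, plus approximation errors, and show that it is tight for $m=1$. Publishing $m$ random training records does equally well. They leave open the treatment of continuous models and the relaxation of their assumptions.

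Their hypothesis describes a model that memorizes. Models that generalize behave differently: given enough data, networks trained on disjoint sets learn nearly the same denoiser (Kadkhodaie et al., 2024). Turning this agreement into privacy meets two obstacles. First, small errors accumulate over many coordinates and steps, so two models that agree well at each step can have almost mutually singular outputs. Second, DP must also hold on datasets where one record changes a network arbitrarily.

We overcome both obstacles and determine how many samples a given level of agreement supports. With $J$ models and disagreement $K$ per sample, the answer is
$$m\asymp\frac{\epsilon^2J^2}{K\log(1/\delta)}.$$
Theorems 1 and 2 attain this rate with an efficient sampler. Theorem 3 shows that, in a broad range of parameters, no aggregation mechanism does better, even with unlimited computation. Theorem 4 gives a finer per-instance bound, and Theorem 5 treats ordinary score averaging in continuous diffusion.

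The guarantees concern the released samples. The networks stay secret, and accuracy is measured against the shard models, each of which sees only part of the data.

### 1.1 More Related Work

Aggregating models trained on disjoint shards goes back to Nissim et al. (2007) and to PATE (Papernot et al., 2017, 2018), where consensus lowers the cost of a predicted label. For generation, earlier methods fall into three groups.

**(a) A fixed charge per step.** Sehwag et al. (2023) clip and average an ensemble of denoisers and treat each diffusion step as a Gaussian mechanism. Cheng et al. (2026) do this for a clipped empirical denoiser. For text, Amin et al. (2024) and Romijnders et al. (2026) combine clipped logits, and Flemings et al. (2024) project each model toward a public one. Using the sampler's noise for privacy is common to these works. Their charge is fixed by a clipping range or projection radius and is paid even when the models coincide.

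**(b) Charges that depend on agreement.** Ginart et al. (2022) and Amin et al. (2025) benefit from agreement under relaxed or data-dependent forms of DP. Mirzadehsarcheshmeh and Khandani (2026) do so under PAC privacy. Vyas et al. (2023) use the geometric mean of two models and their Hellinger distance to obtain near access-freeness. Our guarantee is standard DP with parameters fixed in advance.

**(c) Couplings.** Cohen et al. (2023) couple the models' draws and privately select a frequent outcome. Afzali et al. (2026) couple entire synthetic datasets and prove that every learnable class is privately learnable. Their $m$-sample generator uses models with total variation error $O(1/m)$, and its output is close to real data in total variation. We address the regime $mK\gg1$, where coupled datasets may almost never coincide.

Private sampling from particular families was studied by Raskhodnikova et al. (2021), Ghazi et al. (2023) and Cheu and Nayak (2024).

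We borrow several tools. Weighting by numbers of nearby points comes from Tsfadia et al. (2022) and Ashtiani and Liaw (2022). Retiring a contributor whose budget is spent resembles the filter of Feldman and Zrnic (2021). The final test is propose-test-release (Dwork and Lei, 2009). The lower bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015) and the group-privacy argument of Steinke and Ullman (2016). To our knowledge, the pooling rule, its Hellinger stability inequality and the resulting tight rate are new.

## 2 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta\le\epsilon/3$ and $L=\log(1/\delta)$. The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is at most $2$, and at most the KL divergence in either direction.

**Differential Privacy.** Two laws are $(\epsilon,\delta)$-close if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if its outputs are close on all adjacent datasets (Dwork and Roth, 2014). Per-instance DP (pDP) asks this for one dataset and one removed record (Wang, 2019).

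We send each record to a uniformly random one of $J$ shards and train one model per shard, by any method. Condition on the assignments and the training seeds. Adding, removing or replacing a record then changes at most one model. It therefore suffices to prove DP under the replacement of one model.

**Sequential Models.** A sequential model $Q$ generates a trajectory $(y_1,\dots,y_N)$ from kernels $q(\cdot\mid y_{<r})$. The kernels have measurable densities with respect to a fixed $\sigma$-finite measure. We omit the history from the notation. The synthetic record is a function of the trajectory. Autoregressive models and stochastic diffusion samplers have this form.

**Discrete Diffusion Models.** Records lie in $[k]^n$. At time $t\in[T]$ the forward process keeps each entry with probability $\alpha_t$ and otherwise redraws it uniformly. We take $\alpha_t\in(0,1)$, except that $\alpha_T=0$ is allowed. Put $\bar\alpha_t=\prod_{u\le t}\alpha_u$. Generation starts from a uniform $\mathbf v_T$ and draws the entries of $\mathbf v_{t-1}$ independently from
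$$\sum_{l\in[k]}q_{\rm fw}(\mathbf v_{t-1}^i\mid \mathbf v_t^i,\mathbf v_0^i=l)\,p_\phi(\mathbf v_0^i=l\mid\mathbf v_t),\tag{1}$$
where $q_{\rm fw}$ is the forward law and $p_\phi$ is the denoiser. We count each entry as a step, so $N=n(T+1)$.

## 3 Main Results

### 3.1 Inherent Privacy Guarantees of Ensembles

The usual ways to pool models are unstable. Under the arithmetic mean, one model can emit a secret symbol with probability $1/J$. Under the geometric mean, one model can veto any symbol. We clip the log-probabilities from below, at a level set by the result itself.

**Definition 1 (Clipped pool).** Let $\psi(x)=\max\{\log x,-1\}$. For a probability vector $w$ and numbers $x_j\ge0$, let $a_w(x)$ be the unique $a>0$ with
$$\sum_jw_j\,\psi(x_j/a)=0.$$
Set $a_w(x)=0$ if $\sum_jw_jx_j=0$.

The root is unique because the sum decreases from $+\infty$ to $-1$, strictly so while it exceeds $-1$. For uniform weights and sorted values $x_{(1)}\ge\dots\ge x_{(J)}$, it equals
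$$\max_{1\le\ell\le J}\;e^{1-J/\ell}\,\big(x_{(1)}\cdots x_{(\ell)}\big)^{1/\ell}.$$
This is exactly the geometric mean unless some value is below $1/e$ times that mean. A symbol supported by a single model is suppressed by the factor $e^{1-J}$.

Given the current kernels $q_j$, write $a_w(y)=a_w(q_1(y),\dots,q_J(y))$ and $Z=\int a_w$. Lemma 1 shows that $a_w\le\sum_jw_jq_j$, so $Z\le1$.

An **attempt** draws $y$ from $\sum_jw_jq_j$ and accepts it with probability $a_w(y)/(2\sum_jw_jq_j(y))$. Otherwise it returns $\perp$. Its outcome has density $a_w/2$ on symbols and mass $1-Z/2\ge1/2$ on $\perp$.

The **plain sampler** uses uniform weights and repeats each step until an attempt is accepted. It produces $m$ independent trajectories from the **pooled model** $\hat Q$, whose kernels are $\hat q=a_w/Z$. If $Z=0$, it stalls and we set $\hat q=0$.

The **disagreement** $D_{ij}$ is the sum of $H^2(q_i,q_j)$ over all attempts of a run, accepted or not. Our mechanism is the plain sampler with a guard that monitors these sums.

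> **Algorithm 1: Guarded ensemble sampling.**
> **Input:** models $Q_1,\dots,Q_J$, number of samples $m$, public budget $B$.
>
> Set all $D_{ij}=0$. Until $m$ trajectories are complete, repeat:
>
> 1. Evaluate the current kernels and add $H^2(q_i,q_j)$ to each $D_{ij}$.
> 2. Put $c_j=\#\{i:D_{ij}\le B\}$, $\omega_j=\min\{1,(4c_j/J-2)_+\}$ and $W=\sum_j\omega_j$. If $W<J/4$, output Fail and stop.
> 3. Make one attempt with weights $w=\omega/W$. If it is accepted, move to the next step.
>
> Draw $\zeta$ with density proportional to $e^{-\epsilon|\zeta|/10}$ on $[-J/8,J/8]$. Output the trajectories if $W+\zeta\ge J/2$, and Fail otherwise.

**Theorem 1 (Inherent DP Guarantee for Ensembles).** *Let $B>0$ and*
$$J\ge C\,\frac{\sqrt{BL}+L^2}{\epsilon}.\tag{2}$$
*For arbitrary sequential models and any $m$, the following hold.*

1. *Algorithm 1 is $(\epsilon,\delta)$-DP under the replacement of one model.*
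2. *It can be coupled with the plain sampler so that their outputs are identical whenever the plain run has $\max_{i,j}D_{ij}\le B$.*
3. *Every trajectory $y$ satisfies $\log\hat Q(y)\ge\frac1J\sum_j\log Q_j(y)$.*
4. *The expected number of attempts of Algorithm 1 is at most $2mN+CB$.*

**Discussion on Theorem 1.** Agreement is needed only for utility, and only along typical runs. If $\bar K$ is the expected value of $\max D_{ij}$ for one plain sample, take $B=m\bar K/\beta$. By Markov's inequality the output is then within total variation $\beta$ of $\hat Q^{\otimes m}$.

Averaging part 3 over the forward process shows that the evidence lower bound of $\hat Q$ is at least the average bound of its members, at every data point. For a DDM, each diffusion step takes one evaluation of each network. Rejected attempts take no further evaluations.

We next express the guarantee through the error of the models. Let $d(q,p)$ be one of $H^2(q,p)$, $\mathrm{KL}(q\|p)$ and $\mathrm{KL}(p\|q)$. We call $Q$ **$K$-close** to a sequential model $P$ in $d$ if $d(q,p)\le1/52$ at every history and these values sum to at most $K$ along every trajectory. The algorithm does not know $P$.

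**Theorem 2 (Accuracy).** *Suppose $J\ge C(\sqrt{mKL}+L^2)/\epsilon$, and take $B=64(mK+\log(J/\delta))$. Then Algorithm 1 is $(\epsilon,\delta)$-DP. If every $Q_j$ is $K$-close to some $P$ in $d$, then:*

1. *the output is within total variation $\delta$ of $\hat Q^{\otimes m}$;*
2. *the values $d(\hat q,p)$ sum to at most $CK$ along every trajectory.*

*In particular, for $d=\mathrm{KL}(q\|p)$ we have $\mathrm{KL}(\hat Q^{\otimes m}\|P^{\otimes m})\le CmK$.*

Suppose $s_0$ records are enough to train a $K$-close model. Once $s/s_0\ge CL^2/\epsilon$, the permitted number of samples is of order $\epsilon^2(s/s_0)^2/(KL)$. It grows quadratically in the dataset size $s$ and depends only logarithmically on $\delta$. The bound of Wei et al. permits about $\delta s$ samples.

**Tightness of the Privacy Bound.** The next theorem applies to every mechanism that receives the $J$ models. Write $P_0$ for the law of the record generated by $P$.

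**Theorem 3 (Lower Bound).** *Consider DDMs on $\{0,1\}^n$ with any schedule that has $\alpha_T=0$. Let $m\ge C$, $n\ge mK\ge CL$ and $\delta\le(\epsilon/n)^4$. Let $\mathcal M$ be $(\epsilon,\delta)$-DP under the replacement of one model. Suppose that, whenever all $J$ models are $K$-close to a DDM $P$ in both KL divergences, the output of $\mathcal M$ is within total variation $1/4$ of a law $\nu$ with $\mathrm{KL}(\nu\|P_0^{\otimes m})\le n$. Then*
$$J\ge c\sqrt{mKL}/\epsilon .$$

If also $n\ge CmK$ and $mK\ge L^3$, Theorems 2 and 3 match up to a constant in all of $m,K,\epsilon,\delta$. The threshold is abrupt. Above it, the error is $O(mK)$ in every dimension. Below it, the error exceeds the dimension.

### 3.2 Per-instance Guarantees without the Guard

Removing one record may change a model much less than replacing its whole shard. The plain sampler automatically gives such a record more protection.

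**Theorem 4 (Inherent pDP Guarantee).** *Fix the dataset, the shards and the training seeds. Suppose that removing a record changes $Q_1$ to $Q_1'$. Run the plain sampler for at most $R$ attempts, and let $D^*$ be the sum of $H^2(q_1,q_1')$ over them. Suppose $D^*\le B^*$ with probability at least $1-\beta$ on each of the two datasets. If*
$$J\ge C\,\frac{\sqrt{B^*}\log^{3/2}(R/\delta)+\log^3(R/\delta)}{\epsilon},$$
*then the output is $(\epsilon,\delta+\beta)$-pDP for that record.*

Here the other models need not agree at all.

### 3.3 Impact of DDM Coefficients on the Privacy Bound

For $T\ge2$, let $\mathrm{snr}_t=\bar\alpha_t/(1-\bar\alpha_t)$ and $\Gamma=2+\log(\mathrm{snr}_1/\mathrm{snr}_{T-1})$.

**Corollary 1.** *Suppose some denoiser $p^*$ satisfies*
$$\mathrm{KL}\big(p^*(\mathbf v_0^i\mid\mathbf v_t)\,\|\,p_{\phi_j}(\mathbf v_0^i\mid\mathbf v_t)\big)\le\gamma\le1/52\qquad\text{for all }i,j,t,\mathbf v_t.$$
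*Then Theorem 2 applies with $d=H^2$ and $K=n\gamma\Gamma$.*

The hypothesis has the form of Assumption 1 of Wei et al. The difference is that one reference serves all shards, for example the population denoiser. Their assumption on the gap between forward and backward paths is not needed. Refining the schedule between fixed endpoints does not change $K$.

### 3.4 Continuous Diffusion Models

Theorem 1 already applies to continuous kernels. When they are $\mathcal N(\mu_j,\sigma^2I)$, with a public $\sigma>0$ at each step, a simpler version is available. In Algorithm 1, replace $H^2(q_i,q_j)$ by $\|\mu_i-\mu_j\|^2/\sigma^2$. Replace each attempt by a draw from $\mathcal N(\sum_jw_j\mu_j,\sigma^2I)$, which is always accepted.

**Theorem 5 (Score Averaging).** *This variant is $(\epsilon,\delta)$-DP if $J\ge C(\sqrt{BL}+L)/\epsilon$. It can be coupled with the sampler that uses the unweighted average of the means, so that their outputs are identical whenever the latter has $\max D_{ij}\le B$.*

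For an Euler–Maruyama sampler with scores $s_j$ and diffusion coefficient $g_t$, we have $D_{ij}=\sum g_t^2\|s_i-s_j\|^2\Delta t$. This is the score-matching distance between two networks along the generated paths. No bound on the scores themselves is required.

## 4 Conclusion

The noise of a diffusion sampler suffices for worst-case differential privacy, provided independently trained models agree. The number of models needed is the square root of their total disagreement, times $\sqrt{\log(1/\delta)}/\epsilon$, and this rate cannot be improved.

## 5 Limitations and Future Work

- The method trains $J$ models and releases one batch of samples. We have not optimized constants or run experiments.
- Utility depends on agreement along generated trajectories. We do not derive this from a small training loss.
- Theorem 3 concerns mechanisms that protect a whole model. A method that uses the internals of training may do better for particular model classes.
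- We do not know whether the term $L^2$ in (2) can be reduced to $L$.

# Appendix

## A Proof of Theorem 1

### A.1 Notations

We compare two probability vectors $w,w'$ on a common index set, with $\|w-w'\|_1\le\eta$. Put
$$\rho_j=w_j+w_j'+|w_j-w_j'|/\eta,\qquad\text{so that}\qquad\textstyle\sum_j\rho_j\le3.$$
For values $x_j\ge0$ and a reference value $p\ge0$, define $a=a_w(x)$, $a'=a_{w'}(x)$, $b=\max\{a,a'\}$, and
$$M=\sum_j\rho_jx_j,\qquad \xi=1+\log\frac Mb,\qquad V=\sum_j\rho_j(\sqrt{x_j}-\sqrt p)^2,\qquad\Delta=\log\frac a{a'}.$$
When $x_j=q_j(y)$, these are functions of $y$. Symbols with $b=0$ are accepted under neither weight vector, and we discard them.

### A.2 Proof Sketch of Theorem 1

The pool is sensitive to its weights only where $\xi$ is large, and there the pool is exponentially small. As a result, one attempt costs about $\eta^2$ times the local disagreement. The guard keeps $\eta=O(1/J)$ and bounds the total disagreement by $O(B)$ on every path. A supermartingale adds up the costs, and the final test hides whether the guard stopped the run.

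### A.3 Main Proof

The four lemmas are proved in Appendix E.

**Step 1: Pointwise Stability of the Pool.**

**Lemma 1.** *Let $a=a_w(x)$ and $A=\sum_jw_jx_j$.*

- *(a) $\prod_jx_j^{w_j}\le a\le A$.*
- *(b) $(\sqrt a-\sqrt p)^2\le13\sum_jw_j(\sqrt{x_j}-\sqrt p)^2$ for every $p\ge0$.*
- *(c) $A-a\le3\sum_jw_j(\sqrt{x_j}-\sqrt a)^2$.*
- *(d) If $a>0$, the indices with $x_j\ge a/e$ have total weight at least $1/(2+2\log(A/a))$.*

**Lemma 2.** *If $\xi\ge4$, then $b\le Ce^{-\xi}V$. If $\xi\le1/(4\eta)$, then $a,a'>0$ and*
$$|\Delta|\le4\xi\,\Big|\sum_j(w_j-w_j')\psi(x_j/b)\Big|\le8\eta\xi^2,\qquad b\Delta^2\le C\eta^2\xi^4e^{-\xi}V.\tag{3}$$

**Step 2: The Privacy Loss of One Attempt.**

**Lemma 3.** *Let $\pi,\pi'$ be the laws of an attempt with weights $w,w'$. For any probability density $p$, put $h=\sum_j\rho_jH^2(q_j,p)$. Let $\theta\ge1$ and $\Lambda\ge4$ satisfy $16\theta\eta\Lambda\le1$. Let $\mathcal E$ be the set of symbols with $\xi>\Lambda$. Then*
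$$\pi(\mathcal E)\le Ce^{-\Lambda}h,\qquad \mathbb E_\pi\big[(\pi/\pi')^\theta;\,\mathcal E^c\big]\le1+C(\theta^2\eta^2+\theta e^{-\Lambda})\,h.$$

Both costs are proportional to $h$. This is why the number of steps does not appear in (2).

**Lemma 4.** *Let $\Pi,\Pi'$ be the laws of two almost surely finite adaptive sequences, with a common stopping rule and conditional laws $\pi_r,\pi_r'$. Suppose sets $\mathcal E_r$ and numbers $\beta_r,\chi_r\ge0$, all determined by the past, satisfy*
$$\pi_r(\mathcal E_r)\le\beta_r,\qquad \mathbb E_{\pi_r}\big[(\pi_r/\pi_r')^\theta;\mathcal E_r^c\big]\le e^{\chi_r}.$$
*Suppose $\sum_r\beta_r\le\beta$ and $\sum_r\chi_r\le\chi$ on every path. Then, for every event $S$ and every $\epsilon'>0$,*
$$\Pi(S)\le e^{\epsilon'}\Pi'(S)+\beta+e^{\chi-\theta\epsilon'}.$$

**Step 3: Stability of the Guard.** Fix two ensembles that differ in one model. Index their $J+1$ models together: $J-1$ are shared and two are special. Each ensemble gives weight zero to the other's special model.

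The transcript is the sequence of outcomes of the attempts, including $\perp$. It determines $D_{ij}$ for all pairs among the $J+1$ models, and hence the weights of both ensembles. The function $\sqrt{D_{ij}}$ satisfies the triangle inequality and never decreases in time.

For a shared model, $|c_j-c_j'|\le1$ and so $|\omega_j-\omega_j'|\le4/J$. Thus $|W-W'|\le5$ on every transcript. Stop the transcript just before the first attempt at which $\min\{W,W'\}<J/4$. Before this time, a shared model satisfies
$$|w_j-w_j'|\le\frac{|\omega_j-\omega_j'|}W+\frac{|W-W'|}{WW'}\le\frac{96}{J^2},$$
and a special model satisfies $|w_j-w'_j|\le4/J$. We may therefore take $\eta=104/J$. It follows that $\rho_j\le9/J$ for shared models and $\rho_j\le1$ for the special ones. These upper bounds sum to at most $11$.

At attempt $r$, put $h_r=\min_l\sum_j\rho_jH^2(q_j,q_l)$. This is determined by the past. We claim that every stopped transcript satisfies
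$$\sum_rh_r\le44B.\tag{4}$$

Fix an executed attempt $r$, and call $i$ a neighbor of $j$ when $D_{ij}\le B$. Since $W\ge J/4$, some model $l$ has $\omega_l\ge1/4$ at time $r$. This model has at least $9J/16-1$ shared neighbors at time $r$, and hence at all earlier times.

If $\rho_j>0$ at a time $r'\le r$, then $j$ has more than $J/2-1$ shared neighbors at that time. For $J\ge16$, the two counts sum to more than $J-1$. So $j$ and $l$ have a common neighbor, and $D_{jl}\le4B$ at time $r'$.

Apply this at the last such $r'$ for each $j$. The sum of $\rho_jH^2(q_j,q_l)$ up to time $r$ is then at most $4B$ times the upper bound on $\rho_j$. Summing over $j$ proves (4).

**Step 4: Running Time and Utility.** Apply (4) to two identical ensembles, so that the stopped transcript is the whole run. By Lemma 1(c) and then 1(b), for every $l$,
$$1-Z\le3\sum_jw_j\int(\sqrt{q_j}-\sqrt{a_w})^2\le84\sum_jw_jH^2(q_j,q_l).$$
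Attempt $r$ is thus accepted with probability at least $1/2-42h_r$. At most $mN$ attempts are accepted. Sum over the first $R$ attempts, take expectations, use (4), and let $R\to\infty$. This proves part 4. In particular, the algorithm terminates almost surely.

While all $D_{ij}\le B$, the weights are uniform and $W=J$. With $W=J$ the final test always passes. This proves part 2.

By Lemma 1(a), $\hat q\ge a_w\ge\prod_jq_j^{1/J}$ for uniform $w$. Multiplying over the steps proves part 3.

**Step 5: Adding Up the Privacy Loss.** Take
$$\theta=4\log(4/\delta)/\epsilon,\qquad\Lambda=\log\big(C_1(1+B)/\delta\big),$$
with $C_1$ a large absolute constant. Since $L\log(1+B)\le L^2+C\sqrt B$, condition (2) gives $16\theta\eta\Lambda\le1$. By Lemma 3 and (4), Lemma 4 applies to the stopped transcripts with
$$\beta=CBe^{-\Lambda}\le\delta/4,\qquad\chi=CB(\theta^2\eta^2+\theta e^{-\Lambda})\le\theta\epsilon/4.$$
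The last inequality uses $J^2\ge CBL/\epsilon^2$ and $\delta\le\epsilon$. Take $\epsilon'=\epsilon/2$, and repeat with the ensembles exchanged. The stopped transcripts are then $(\epsilon/2,\delta/2)$-close.

Now condition on a stopped transcript. If it was stopped early, then $W,W'<J/4+5<3J/8$. Neither total ever increases, so both runs output Fail.

If it is complete, only the final test remains. A shift of at most $5$ changes the density of $\zeta$ by a factor of at most $e^{\epsilon/2}$, except on an end interval of mass at most $e^{-\epsilon(J/8-5)/10}\le\delta/2$.

In both cases the conditional outputs are $(\epsilon/2,\delta/2)$-close. Basic adaptive composition proves part 1. ∎

## B Proofs of Theorem 2 and Corollary 1

**Privacy.** We have $\log(J/\delta)\le\log(\epsilon J)+2L$, and hence
$$\sqrt{BL}\le8\sqrt{mKL}+16L+8\log(\epsilon J).$$
Since $\epsilon J$ exceeds a large constant, (2) holds.

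**Accuracy of the pool.** Fix a history and let $\bar h=\frac1J\sum_jH^2(q_j,p)\le1/52$. Lemma 1(b) gives
$$1-\sqrt Z\le\|\sqrt{a_w}-\sqrt p\|_2\le\sqrt{13\bar h}\le1/2.$$
So $Z\ge1/4$. Because $\|\sqrt{\hat q}-\sqrt{a_w}\|_2=1-\sqrt Z$, we also get $H^2(\hat q,p)\le52\bar h$.

Next, $\hat q\ge\prod_jq_j^{1/J}$ gives $\mathrm{KL}(p\|\hat q)\le\frac1J\sum_j\mathrm{KL}(p\|q_j)$.

For the other direction, let $f(x)=x\log x-x+1$ and $\bar q=\frac1J\sum_jq_j$, so that $\hat q\le4\bar q$. We have $f(x)\le C(\sqrt x-1)^2$ on $[0,8]$. Also, $f$ increases on $[1,\infty)$, and $f(4x)\le Cf(x)$ for $x\ge2$. Splitting $\int pf(\hat q/p)$ at $\hat q/p=8$ yields
$$\mathrm{KL}(\hat q\|p)\le CH^2(\hat q,p)+C\,\mathrm{KL}(\bar q\|p)\le\frac CJ\sum_j\mathrm{KL}(q_j\|p).$$
Summing along a trajectory proves part 2. The last claim of the theorem follows from the chain rule.

**The guard is inactive.** Consider the plain sampler and fix $j$. At attempt $r$, let $x_r=H^2(q_j,p)\le1$ and let $I_r$ indicate acceptance. Acceptance has conditional probability at least $1/8$, so
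$$\mathbb E[e^{-x_rI_r}\mid\text{past}]\le1-\tfrac18(1-e^{-x_r})\le e^{-x_r/16}.$$
Thus $\exp(\sum_rx_r/16-\sum_rx_rI_r)$ is a supermartingale. Since $\sum_rx_rI_r\le mK$, we have $\sum_rx_r\le B/4$ with probability at least $1-\delta/J$.

A union bound and the triangle inequality give $\max D_{ij}\le B$ with probability at least $1-\delta$. Part 2 of Theorem 1 completes the proof. ∎

**Proof of Corollary 1.** Let $2\le t\le T-1$. By Bayes' rule, for every $l$,
$$q_{\rm fw}(\mathbf v_{t-1}^i=\mathbf v_t^i\mid\mathbf v_t^i,\mathbf v_0^i=l)\ge\alpha_t\frac{1-\bar\alpha_{t-1}}{1-\bar\alpha_t}=\frac{\mathrm{snr}_t}{\mathrm{snr}_{t-1}}=:1-\kappa_t.$$
Put $\kappa_1=\kappa_T=1$. With probability $1-\kappa_t$, the kernel (1) keeps the entry. Otherwise it passes a draw from the denoiser through a fixed channel.

By joint convexity and data processing, the kernels built from $p_{\phi_j}$ and $p^*$ are at squared Hellinger distance at most $\kappa_t\gamma$. Finally, $1-x\le\log(1/x)$ gives $\sum_t\kappa_t\le\Gamma$. ∎

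## C Proof of the Lower Bound

**Step 1: A Family of DDMs.** For $u\in[1/4,3/4]^n$, let $P^u$ be the DDM that uses the exact denoiser of the product distribution with mean $u$. The entries evolve independently and $\alpha_T=0$, so $P^u$ generates exactly this distribution.

Let $\lambda=1/2+\bar\alpha_{t-1}(u_i-1/2)$. At reverse step $t$, the odds that entry $i$ flips are
$$\frac{1-\alpha_t}{1+\alpha_t}\Big(\frac\lambda{1-\lambda}\Big)^{\pm1},$$
with the sign set by its current value. The log-odds are $\frac{16}3\bar\alpha_{t-1}$-Lipschitz in $u_i$, and the flip probability is at most $3(1-\alpha_t)$.

The KL divergence between two Bernoulli laws is at most half the squared difference of their log-odds, times the largest variance on the segment between them. So both KL divergences between this step of $P^u$ and of $P^{u'}$ are at most
$$43\,(\bar\alpha_{t-1}-\bar\alpha_t)(u_i-u_i')^2.\tag{5}$$

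**Step 2: A Random Ensemble.** Put $\tau=\lfloor L/(2\epsilon)\rfloor\ge L/(4\epsilon)$ and $G=\lceil J/\tau\rceil$. It suffices to show
$$G\ge c\sqrt{mK/L}.\tag{6}$$
Indeed, $mK\ge CL$ then gives $G\ge2$, and so $J>(G-1)\tau\ge G\tau/2$. We may assume $G\le\sqrt n$, since (6) is otherwise immediate.

Let $f(z)=1/2+\tanh(z)/100$, applied coordinatewise. Draw independent $z,g_1,\dots,g_G\sim\mathcal N(0,I_n)$. Put $\sigma^2=K/n$ and $x_l=z+\sigma g_l$. Split the $J$ positions into $G$ groups of size at most $\tau$, and fill group $l$ with copies of $P^{f(x_l)}$. Let $Y$ be the average of the $m$ records that $\mathcal M$ outputs, with $Y=0$ if it fails.

With probability at least $1-Ge^{-n/2}$, every $\|g_l\|^2\le4n$. On this event, (5) shows that every model is $K$-close to $P^{f(z)}$. Each step contributes at most $43/2500<1/52$, and the total is at most $43\cdot10^{-4}\cdot4n\sigma^2\le K$.

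For $m$ independent records with mean $f(z)$, each coordinate of $Y-f(z)$ is sub-Gaussian with variance proxy $1/(4m)$, and the coordinates are independent. Under that law, $\mathbb E\exp(m\|Y-f(z)\|^2)\le2^{n/2}$. The Donsker–Varadhan inequality then gives
$$m\,\mathbb E_\nu\|Y-f(z)\|^2\le n+\tfrac n2\log2\le2n.$$
Put $r=\sqrt{8n/m}$. Markov's inequality and the total variation hypothesis imply, for every $z$,
$$\Pr\big(\|Y-f(z)\|<r\mid z\big)\ge\tfrac12(1-Ge^{-n/2})\ge\tfrac13.\tag{7}$$

**Step 3: Accuracy Forces Correlation.** Let $F$ be the projection of $Y-f(z)$ onto the centered ball of radius $r$. Given $(x_1,\dots,x_G,Y)$, the vector $z$ is Gaussian, and its log-density has gradient $-z+\sum_lg_l/\sigma$. Since $F$ is bounded and Lipschitz in $z$, integration by parts gives
$$\frac1\sigma\sum_l\mathbb E\langle F,g_l\rangle=\mathbb E\langle F,z\rangle-\mathbb E\operatorname{div}_zF.$$
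The Jacobian of the projection is positive semidefinite, and it is the identity inside the ball. Hence
$$-\operatorname{div}_zF\ge\mathbf 1\{\|Y-f(z)\|<r\}\sum_if'(z_i).$$
By (7), the right side has expectation at least $c_1n$ for an absolute $c_1>0$. Also $|\mathbb E\langle F,z\rangle|\le r\sqrt n\le c_1n/2$, because $m\ge C$. Therefore
$$\sum_l\mathbb E\langle F,g_l\rangle\ge\tfrac12c_1\sqrt{nK}.\tag{8}$$

**Step 4: Privacy Limits Correlation.** Fix $l$ and let $U=\langle F,g_l\rangle/r$. Compute $F'$ from a run in which group $l$ uses an independent copy of $g_l$, and let $U'=\langle F',g_l\rangle/r$. Given $F'$, the variable $U'$ is a centered Gaussian with variance at most one.

The two inputs differ in at most $\tau$ models. By group privacy, their outputs are $(\tau\epsilon,\tau e^{\tau\epsilon}\delta)$-close. Here $\tau\epsilon\le L/2$ and
$$\tau e^{\tau\epsilon}\delta\le\big(L\delta^{1/4}/2\big)\big(\delta^{1/4}/\epsilon\big)\le1/n.$$
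Apply this conditionally on all the Gaussian vectors and then average. We get
$$\Pr\big(U>\sqrt{2L}\big)\le e^{L/2}e^{-L}+1/n\le2/n.$$
Since $U\le\|g_l\|$, Cauchy–Schwarz gives $\mathbb EU\le\sqrt{2L}+\sqrt2\le3\sqrt L$.

Together with (8), this yields $3Gr\sqrt L\ge\frac12c_1\sqrt{nK}$, which is (6). ∎

## D Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Index the $J+1$ models as in Appendix A. Both weight vectors are uniform on their own ensembles, so we take $\eta=2/J$. Stop the transcript before any attempt that would bring $D^*$ above $B^*$.

Take $\theta=4\log(4/\delta)/\epsilon$, $\Lambda=\log(C_1R/\delta^2)$ and $\mathcal E=\{\xi>\Lambda\}$. The hypothesis on $J$ gives $8\theta\eta\Lambda^2\le1$. Also $\theta e^{-\Lambda}\le1$.

Since $b=Me^{1-\xi}$ and $\int M\le3$, we have $\int_{\mathcal E}b\le9e^{-\Lambda}$. The map $v\mapsto\psi(v^2)$ is $2\sqrt e$-Lipschitz. So for symbols outside $\mathcal E$, (3) gives
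$$\theta|\Delta|\le1,\qquad\sqrt b\,|\Delta|\le\frac{C\Lambda}J\Big|\sqrt{q_1}-\sqrt{q_1'}\Big|.$$
At $\perp$, the absolute log-likelihood ratio is at most
$$\int|a-a'|\le C\Lambda H(q_1,q_1')/J+9e^{-\Lambda}\le C/\theta.$$
Inequality (11) of Appendix E now shows that Lemma 4 applies with
$$\beta_r=9e^{-\Lambda},\qquad\chi_r=C\theta^2\Lambda^2H^2(q_1,q_1')/J^2+C\theta e^{-\Lambda}.$$
These sum to at most $\delta/4$ and $\theta\epsilon/4$, respectively. The stopped transcripts are therefore $(\epsilon,\delta)$-close. On each dataset the stopping rule is triggered with probability at most $\beta$, which adds $\beta$ to $\delta$. ∎

**Proof of Theorem 5.** Step 3 of Appendix A uses only that $\sqrt{D_{ij}}$ is a nondecreasing pseudometric. So (4) holds with $h_r=\min_l\sum_j\rho_j\|\mu_j-\mu_l\|^2/\sigma^2$.

For any $l$, the two pooled means differ by $\sum_j(w_j-w_j')(\mu_j-\mu_l)$. By Cauchy–Schwarz, its squared norm is at most $\eta^2\sigma^2h_r$. Hence
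$$\mathbb E_\pi(\pi/\pi')^\theta\le\exp\big(\theta(\theta+1)\eta^2h_r/2\big).$$
Lemma 4 applies with $\beta=0$ and $\chi=44B\theta^2\eta^2\le\theta\epsilon/4$. The final test needs only $J\ge CL/\epsilon$. The rest of Step 5 and the coupling of Step 4 are unchanged. ∎

## E Main Lemmas and Corresponding Proofs

For $x\ge0$ we use
$$\log x\le\psi(x)\le x-1,\quad|\psi(x)|\le\min\{3|\sqrt x-1|,\ 1+\log(1+x)\},\quad x-1-\psi(x)\le3(\sqrt x-1)^2.\tag{9}$$
These are immediate for $x\le1/e$. For $x=v^2\ge1/e$, they follow from $(v-1)-(v-1)^2\le\log v\le v-1$.

Let $u_w(b)$ be the total weight of $\{j:x_j\ge b/e\}$. For $0<a\le b$, we have $\psi(x/a)\ge\psi(x/b)+\mathbf 1\{x\ge b/e\}\log(b/a)$. Consequently, if $b>0$, $a_w(x)\le b$ and $u_w(b)>0$, then $a_w(x)>0$ and
$$u_w(b)\,\log\frac b{a_w(x)}\le-\sum_jw_j\psi(x_j/b).\tag{10}$$

### E.1 Proof of Lemma 1

Parts (a) and (c) are trivial if $a=0$. Otherwise, apply (9) at $x_j/a$ and average with weights $w$.

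For (b), let $v=\sum_jw_j(\sqrt{x_j}-\sqrt p)^2$. If $a\ge p$, Minkowski's inequality gives $\sqrt a\le\sqrt A\le\sqrt p+\sqrt v$. If $a<p$ and $v\ge p/13$, the claim is immediate.

In the remaining case, Markov's inequality gives
$$1-u_w(p)\le\frac{v}{p(1-e^{-1/2})^2}\le\frac12.$$
By (10) and (9), $\log(p/a)\le6\sqrt{v/p}$. Therefore $\sqrt p-\sqrt a\le\frac12\sqrt p\log(p/a)\le3\sqrt v$.

For (d), let $u=u_w(a)$, which is positive. The defining equation reads $\sum_{x_j\ge a/e}w_j\log(x_j/a)=1-u$. By Jensen's inequality,
$$\frac1u-1\le\log\frac A{ua}\le\log\frac Aa+\frac1{2u}.$$
Rearranging proves the claim. ∎

### E.2 Proof of Lemma 2

Since $w,w'\le\rho$, Lemma 1 gives $\xi\ge1$ and $(\sqrt b-\sqrt p)^2\le13V$. Thus
$$\sum_j\rho_j(\sqrt{x_j}-\sqrt b)^2\le80V,\qquad\text{and so}\qquad\sqrt M\le\sqrt{3b}+\sqrt{80V}.$$
If $\xi\ge4$, then $M\ge12b$, and hence $M\le320V$. As $b=Me^{1-\xi}$, the first claim follows.

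Now let $\xi\le1/(4\eta)$, and assume by symmetry that $b=a$. Lemma 1(d) gives $u_w(b)\ge1/(2\xi)$. Hence $u_{w'}(b)\ge1/(2\xi)-\eta\ge1/(4\xi)$. Apply (10) to $w'$ and use $\sum_jw_j\psi(x_j/b)=0$. This gives the first inequality of (3).

Let $v_j=|w_j-w_j'|/\eta$. Then $v_j\le\rho_j$ and $\sum_jv_j\le1$. By (9) and Jensen's inequality,
$$\sum_jv_j|\psi(x_j/b)|\le1+\log(1+M/b)\le2\xi,$$
which gives $|\Delta|\le8\eta\xi^2$.

For $\xi\ge4$, this bound and the first claim give the last inequality of (3). For $\xi<4$, use instead
$$\sum_jv_j|\psi(x_j/b)|\le3\sqrt{80V/b},$$
which follows from (9) and Cauchy–Schwarz. ∎

### E.3 Proof of Lemma 3

We have $\int V=h\le6$. By Lemma 2, both $\pi(\mathcal E)$ and $\pi'(\mathcal E)$ are at most $Ce^{-\Lambda}h$. Since $\Lambda\le1/(4\eta)$, the two laws have the same support on $\mathcal E^c$. Extend $\Delta=\log(\pi/\pi')$ to the outcome $\perp$.

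For $\theta\ge1$, Taylor's theorem gives $e^{\theta\Delta}\le1+\theta(1-e^{-\Delta})+\theta^2\Delta^2e^{\theta|\Delta|}$. Moreover,
$$\mathbb E_\pi[1-e^{-\Delta};\mathcal E^c]=\pi(\mathcal E^c)-\pi'(\mathcal E^c)\le\pi'(\mathcal E).$$
Therefore
$$\mathbb E_\pi[e^{\theta\Delta};\mathcal E^c]\le1+\theta\pi'(\mathcal E)+\theta^2\,\mathbb E_\pi\big[\Delta^2e^{\theta|\Delta|};\mathcal E^c\big].\tag{11}$$

For symbols outside $\mathcal E$, (3) gives $\theta|\Delta|\le8\theta\eta\Lambda\xi\le\xi/2$. Their contribution to the last expectation is at most
$$C\eta^2\int\xi^4e^{-\xi/2}V\le C\eta^2h.$$

At $\perp$ both probabilities are at least $1/2$, so $|\Delta(\perp)|\le\int|a-a'|$. On $\{\xi\le1/(4\eta)\}$, use $|a-a'|\le b|\Delta|$, $\int b\le2$, Cauchy–Schwarz and (3). On the complement, use the first claim of Lemma 2. This gives
$$|\Delta(\perp)|\le C\eta\sqrt h+Ce^{-1/(4\eta)}h\le C\eta\sqrt h.$$
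Since $\theta\eta\le1/64$, we have $\theta|\Delta(\perp)|\le C$. So $\perp$ also contributes at most $C\eta^2h$. Substituting into (11) completes the proof. ∎

### E.4 Proof of Lemma 4

Under $\Pi$, the running product of the factors $(\pi_r/\pi_r')^\theta\,\mathbf 1_{\mathcal E_r^c}\,e^{-\chi_r}$ is a nonnegative supermartingale. Its final value has expectation at most one.

By Markov's inequality, the probability that no $\mathcal E_r$ occurs and the total likelihood ratio exceeds $e^{\epsilon'}$ is at most $e^{\chi-\theta\epsilon'}$. The probability that some $\mathcal E_r$ occurs is at most $\mathbb E\sum_r\beta_r\le\beta$. On all remaining transcripts, the density of $\Pi$ is at most $e^{\epsilon'}$ times that of $\Pi'$. ∎
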